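# SHARP DISCRETIZATION RATES FOR STOCHASTIC APPROXIMATION OF STRONGLY MONOTONE VARIATIONAL INEQUALITIES ON NESTED CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected stochastic approximation can be run on nested convex sets that grow during the iteration. We ask how accurate the iterates must be if the solutions of the discrete problems converge at the rate $\mathcal O(n^{-r})$. We answer this for a fixed strongly monotone multivalued operator of linear growth, martingale noise of bounded variance, and step sizes $t_0n^{-p}$, where $0<p\le1$ and $t_0$ is large enough if $p=1$. The mean squared error is $\mathcal O(n^{-p}+n^{-r}/\log n)$. If the operator is the sum of a convex subdifferential and a strongly monotone Lipschitz map, it is $\mathcal O(n^{-p}+n^{-3r/2})$. The latter bound becomes $\mathcal O(n^{-p}+n^{-r-s/2})$ when the discrete solutions have energy error $\mathcal O(n^{-s})$ with $r\le s\le2r$. None of these rates can be improved within its class, and the exponent $3r/2$ already occurs for a noise-free projection problem in $\mathbb R^3$. For $p>1/2$, we also prove almost sure bounds with the same discretization terms.

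**Keywords.** Galerkin approximation; Lower bounds; Multivalued variational inequalities; Rate of convergence; Stochastic approximation.

## 1. INTRODUCTION

Let $H$ be a real separable Hilbert space, and let $C_1\subset C_2\subset\dots\subset C$ be non-empty, closed, and convex subsets of $H$. Given a mapping $F:H\rightrightarrows H$ with non-empty values on $C$, we seek $\bar u\in C$ such that, for some $\bar u^*\in F(\bar u)$,

$$\langle \bar u^*,v-\bar u\rangle\ge0\quad\text{for every }v\in C.\tag{1.1}$$

The Galerkin solution on $C_n$ is a point $w_n\in C_n$ such that, for some $w_n^*\in F(w_n)$,

$$\langle w_n^*,v-w_n\rangle\ge0\quad\text{for every }v\in C_n.\tag{1.2}$$

Rather than solving each discrete problem, one may take a single noisy step on it and move on to the next. Starting from $u_1\in C_1$, this gives

$$u_{n+1}=P_{C_n}(u_n-t_n\eta_n),\qquad \eta_n=u_n^*+\xi_n,\qquad u_n^*\in F(u_n),\tag{1.3}$$

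where $P_{C_n}$ is the metric projection, $t_n=t_0n^{-p}$, and $\{\xi_n\}$ is a martingale difference sequence.

Bai, Khan, Tammer, and Zălinescu [1] analyzed this scheme, extending work of Kluge and Telschow [2] and also allowing the operator to depend on $n$. Suppose that $F$ is strongly monotone with linear growth and that $\|w_n-\bar u\|=\mathcal O(n^{-r})$. Under the usual conditions on the noise and on $t_0$, their Theorem 2.2 gives

$$\mathbb E\|u_n-\bar u\|^2=\mathcal O(n^{-p}+n^{-r}).\tag{1.4}$$

One would hope for $n^{-2r}$ in place of $n^{-r}$, since that is the squared error of $w_n$. This is obtained in [1] under the additional hypothesis $\|w_{n+1}-w_n\|=\mathcal O(n^{-r-1})$, which a priori error estimates do not supply.

This raises the following question. *If all the discrete problems come from one operator, can the iterates really be less accurate than the discrete solutions, and by exactly how much?* We show that they can, and that the worst-case discretization term is neither $n^{-r}$ nor $n^{-2r}$. Its size depends on whether $F$ has the following structure.

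**(S)** There are a convex function $\varphi:C\to\mathbb R$ and an $L$-Lipschitz, $c$-strongly monotone map $G:C\to H$ such that $F(u)\subset\partial\varphi(u)+G(u)$ for all $u\in C$.

Under (S), we define the *energy error* of the discretization by

$$\mathcal E_n:=\varphi(w_n)-\varphi(\bar u)+\langle G(\bar u),w_n-\bar u\rangle.\tag{1.5}$$

**Example 1.1** (Strongly Convex Minimization)**.** If $F=\partial J$ and $J$ is $c$-strongly convex, then (S) holds with $G=cI$ and $\varphi=J-\frac c2\|\cdot\|^2$. In this case,
$$\mathcal E_n=J(w_n)-J(\bar u)-\tfrac c2\|w_n-\bar u\|^2.$$
This covers support vector machines, as well as sparse linear-quadratic control with a quadratic control cost. Condition (S) also covers every strongly monotone Lipschitz operator, whether or not it has a potential.

Mesh refinement within stochastic gradient methods was studied for smooth objectives by Martin, Krumscheid, and Nobile [3] and by Geiersbach and Wollner [4]. In [4], the discretization is treated as a gradient bias, and the mean-square rate $1/n$ is recovered when this bias is $\mathcal O(1/n)$. Tracking bounds for time-varying problems are typically expressed through the increments of a moving target; see [5, 6]. The square-root loss in Falk's estimate [7] is a different effect: it concerns $w_n-\bar u$, whose size we take as given. Feischl and Niederkofler [8] use convex combinations of earlier and later Galerkin solutions to bound sums of squared increments, for Lipschitz operators on nested subspaces. To our knowledge, (1.4) is the best previous bound under our hypotheses, and its optimality has not been examined.

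**Main Contributions.** The results below assume conditions $(A_1)$–$(A_4)$ of Section 2: strong monotonicity, linear growth, the discretization rate $n^{-r}$, bounded noise variance, and polynomial step sizes. For $p=1$, the upper bounds also require $t_0$ to be large enough, and $2ct_0>1$ always suffices.

- **General Operators:** Theorem 2.1 improves the term $n^{-r}$ in (1.4) to $n^{-r}/\log n$. The logarithm comes from a discrete Hilbert transform of the sequence $\{w_n\}$.
- **Operators with Structure (S):** Theorem 2.2 improves this term to $n^{-3r/2}$. If $\mathcal E_n=\mathcal O(n^{-s})$ with $r\le s\le2r$, it gives $n^{-r-s/2}$, the geometric mean of the bounds for the squared error and the energy error.
- **Almost Sure Rates:** For $p>\frac12$, both bounds hold pathwise with $n^{-p}$ replaced by $n^{-q}$, for any $0<q<2p-1$. In the Galerkin setting, this removes the restrictions $r>1-p$ and $q<p+r-1$ of [1, Theorem 3.2(a)].
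- **Optimality:** Theorems 3.1 and 3.2 show that the mean-square rates are optimal in their classes. The first uses polytopes in $\mathbb R^3$, and the second uses finite-dimensional subspaces of $\ell^2$. In particular, the slow-variation hypothesis of [1] cannot simply be dropped.

Section 2 proves the upper bounds, and Section 3 constructs the matching examples. Section 4 contains concluding remarks. Two auxiliary lemmas are placed in Appendix A.

## 2. ANALYSIS OF MEAN-SQUARE AND ALMOST SURE RATES

We work on a probability space with a filtration $\{\mathscr F_n\}$ and impose the following conditions.

$(A_1)$ There are $c>0$ and $\kappa,\ell\ge0$ such that, for all $u,v\in C$, $u^*\in F(u)$, and $v^*\in F(v)$,
$$\langle u^*-v^*,u-v\rangle\ge c\|u-v\|^2,\qquad\|u^*\|\le\kappa\|u\|+\ell.$$

$(A_2)$ Problems (1.1) and (1.2) have solutions, and $\|w_n-\bar u\|=\mathcal O(n^{-r})$ for some $r>0$.

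$(A_3)$ The point $u_1$ is square-integrable and $\mathscr F_1$-measurable, $u_n^*$ is $\mathscr F_n$-measurable, and $\xi_n$ is $\mathscr F_{n+1}$-measurable with $\mathbb E[\xi_n\mid\mathscr F_n]=0$ and $\mathbb E[\|\xi_n\|^2\mid\mathscr F_n]\le\sigma^2$.

$(A_4)$ The step sizes are $t_n=t_0n^{-p}$ with $t_0>0$ and $0<p\le1$.

The letter $K$ denotes a positive deterministic constant that may change from line to line. By induction, $u_n$ is square-integrable, is $\mathscr F_n$-measurable, and belongs to $C_n$. Since $P_{C_n}$ is non-expansive,

$$\|u_{n+1}-v\|\le\|u_n-t_n\eta_n-v\|\quad\text{for every }v\in C_n.\tag{2.1}$$

By nestedness, $v$ may be any convex combination of earlier iterates and earlier discrete solutions. In both proofs, we use this freedom to obtain a recursion

$$V_{n+1}\le(1-\mu t_n)V_n+t_nb_n+2t_n\langle\xi_n,y_n\rangle+Kt_n^2\big(1+V_n+\|\xi_n\|^2\big),\qquad\|y_n\|^2\le V_n,\tag{2.2}$$

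which is solved in Lemma A.1. That lemma only requires $b_n$ to be small on average over the windows
$$I_m:=\{n\in\mathbb N:\ m\le n\le m+m^p\}\subset[m,2m].$$

**Theorem 2.1** (Rate for General Operators)**.** *Assume $(A_1)$–$(A_4)$. If $p=1$, assume also that $2ct_0>\min(1,r)$. Then*
$$\mathbb E\|u_n-\bar u\|^2=\mathcal O\Big(n^{-p}+\frac{n^{-r}}{\log n}\Big).$$
*If $0<q<2p-1$, then $\|u_n-\bar u\|^2=\mathcal O(n^{-q}+n^{-r}/\log n)$ almost surely.*

*Proof.* After a translation, $\bar u=0$. Replacing $r$ by $\min(r,p)$ changes neither assertion, so we assume $r\le p$. All indices below are sufficiently large.

**Step 1.** Set $A_n:=\lceil n^{p-r/2}\rceil$ and $B_n:=\lfloor n^p/2\rfloor$. We define averages of past and of future discrete solutions by
$$v_n^{\pm}:=\frac1{\Lambda_n}\sum_{j=A_n}^{B_n}\frac{w_{n\pm j}}j,\qquad\Lambda_n:=\sum_{j=A_n}^{B_n}\frac1j\sim\frac r2\log n.$$
Every $w_i$ in these sums has $i\ge n/2$, and therefore has norm at most $Kn^{-r}$.

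The integers $A_n$ and $B_n$ increase by at most one at each step, and
$$\Lambda_{n+1}v_{n+1}^-=\sum_{j=A_{n+1}-1}^{B_{n+1}-1}\frac{w_{n-j}}{j+1}.$$
Thus $\Lambda_{n+1}v_{n+1}^--\Lambda_nv_n^-$ consists of at most two boundary terms, with coefficients of size at most $1/A_n$, and of terms with coefficients $\frac1{j+1}-\frac1j$, where $j\ge A_n$. Its norm is at most $Kn^{-r}/A_n$. Since also $|\Lambda_{n+1}-\Lambda_n|\le1/A_n$, we obtain

$$\Delta_n:=\|v_{n+1}^--v_n^-\|\le\frac{Kn^{-r}}{A_n\log n}\le Kt_n\frac{n^{-r/2}}{\log n}.\tag{2.3}$$

**Step 2.** We claim that $h_n:=\|v_n^--v_n^+\|$ satisfies

$$\sum_{n\in I_m}t_nh_n\le K\frac{m^{-r}}{\log m}.\tag{2.4}$$

For $n\in I_m$, we have $A_m\le A_n\le2A_m$ and $B_m\le B_n\le3B_m$. Hence
$$\Lambda_nh_n\le\Big\|\sum_{j=A_m}^{B_m}\frac{w_{n-j}-w_{n+j}}j\Big\|+Km^{-r}.$$
The sum on the right is a convolution in $n$. Its Fourier multiplier has modulus $2\big|\sum_{j=A_m}^{B_m}j^{-1}\sin j\theta\big|$, which is bounded by an absolute constant [9, Chapter II]. By Parseval's identity, the convolution is bounded on $\ell^2(\mathbb Z;H)$, uniformly in $m$.

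As $n$ ranges over $I_m$, only $\mathcal O(m^p)$ vectors $w_i$ enter the convolution, each of norm $\mathcal O(m^{-r})$. Replacing the others by zero, we get
$$\sum_{n\in I_m}(\Lambda_nh_n)^2\le Km^{p-2r}.$$
The Cauchy–Schwarz inequality now gives (2.4).

**Step 3.** For $j\ge0$, the iterate $u_n$ belongs to $C_{n+j}$. By $(A_1)$ and (1.2),
$$\langle u_n^*,w_{n+j}-u_n\rangle\le\langle w_{n+j}^*,w_{n+j}-u_n\rangle-c\|u_n-w_{n+j}\|^2\le-c\|u_n-w_{n+j}\|^2.$$
Averaging over $j$ and using the convexity of the squared norm, we find
$$\langle u_n^*,v_n^+-u_n\rangle\le-c\|u_n-v_n^+\|^2.$$
Put $y_n:=v_n^--u_n$ and $V_n:=\|y_n\|^2$. Since $\|u_n-v_n^+\|^2\ge V_n-2h_n\sqrt{V_n}$ and $\|u_n^*\|\le K(1+\sqrt{V_n})$, it follows that

$$\langle u_n^*,y_n\rangle\le-cV_n+Kh_n(1+V_n).\tag{2.5}$$

**Step 4.** The past average $v_{n+1}^-$ belongs to $C_n$, so (2.1) gives
$$V_{n+1}\le V_n+2t_n\langle\eta_n,y_n\rangle+2\Delta_n\sqrt{V_n}+2\Delta_n^2+2t_n^2\|\eta_n\|^2.$$
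Choose $\mu\in(0,2c)$, with $\mu t_0>r$ if $p=1$, and let $\delta:=c-\mu/2$. We insert (2.5) and use $2\Delta_n\sqrt{V_n}\le\delta t_nV_n+\Delta_n^2/(\delta t_n)$. Since $h_n\to0$, estimate (2.3) yields (2.2) with
$$b_n=K\big(h_n+n^{-r}(\log n)^{-2}\big).$$
By (2.4), Lemma A.1 applies with $\varepsilon_n=n^{-r}/\log n$. Both assertions follow from $\|u_n\|^2\le2V_n+Kn^{-2r}$. □

Under (S), we use a comparison point that averages the iterates as well as the discrete solutions. Convex combinations of past iterates and a fixed minimizer appear in the last-iterate analysis of Zamani and Glineur [10]. Here the minimizer moves, and the length of the averaging window is chosen to balance the two errors of the discretization.

**Theorem 2.2** (Rate under Condition (S))**.** *Assume $(A_1)$–$(A_4)$ and (S). Let $s\in[r,2r]$ be such that $\mathcal E_n=\mathcal O(n^{-s})$; the choice $s=r$ is always admissible. If $p=1$, assume also that $2ct_0>\min(1,r+s/2)$. Then*
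$$\mathbb E\|u_n-\bar u\|^2=\mathcal O\big(n^{-p}+n^{-r-s/2}\big).$$
*If $0<q<2p-1$, then $\|u_n-\bar u\|^2=\mathcal O(n^{-q}+n^{-r-s/2})$ almost surely.*

*Proof.* **Step 1.** We translate so that $\bar u=0$, move $G(0)$ into $\varphi$ as a linear term, and subtract a constant. Then $G(0)=0$, $\varphi(0)=0$, and $\mathcal E_n=\varphi(w_n)$.

By $(A_1)$ and (S), at every $u\in C$ the function $\varphi$ has a subgradient of norm at most $K(1+\|u\|)$. Hence $\varphi$ is continuous on $C$, and $|\varphi(u)|\le K(1+\|u\|)\|u\|$. In particular, $\mathcal E_n=\mathcal O(n^{-r})$. Decreasing $r$ and $s$ by a common factor if necessary, we may assume that $r+s/2\le p$.

Inequality (1.2) implies

$$\varphi(v)-\varphi(w_n)+\langle G(w_n),v-w_n\rangle\ge0\quad\text{for every }v\in C_n.\tag{2.6}$$

Letting $n\to\infty$ shows that $\varphi\ge0$ on $\bigcup_nC_n$. Taking $v=u_n$ shows that

$$D_n:=\varphi(u_n)-\varphi(w_n)+\langle G(u_n),u_n-w_n\rangle\ge c\|u_n-w_n\|^2.\tag{2.7}$$

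**Step 2.** Choose $\mu\in(0,2c)$, with $\mu t_0>r+s/2$ if $p=1$. Choose $\tau_0>0$ so small that
$$4\mu\tau_0\le1,\qquad\gamma:=c-\tfrac\mu2-\tau_0(\mu c+L^2)>0.$$
Set $\tau_n:=\tau_0n^{s/2-r}$ and $\lambda_n:=t_n(\mu+1/\tau_n)$. Then $\tau_n$ is non-increasing and $\lambda_n\to0$. Fix $n_0$ such that $\lambda_n\le\frac13$ for $n\ge n_0$, and define
$$v_{n_0}:=w_{n_0},\qquad d_n:=\tfrac12(u_n+w_n)-v_n,\qquad v_{n+1}:=v_n+\lambda_nd_n.$$
By induction, $v_n$ is $\mathscr F_n$-measurable and square-integrable, and $v_{n+1}\in C_n$. Our Lyapunov function is
$$V_n:=Q_n+2\tau_n\varphi(v_n),\qquad Q_n:=\|u_n-v_n\|^2+\|v_n\|^2.$$
It is integrable, and $V_n\ge Q_n$. Since $u_n-2v_n=2d_n-w_n$, the parallelogram law gives

$$Q_n=\tfrac12\|u_n\|^2+\tfrac12\|2d_n-w_n\|^2.\tag{2.8}$$

**Step 3.** Put $y_n:=v_n-u_n$. We apply (2.1) with $v=v_{n+1}$ and add $\|v_{n+1}\|^2$ to its square. This gives

$$\begin{aligned}Q_{n+1}&\le Q_n-2\lambda_n\langle d_n,2d_n-w_n\rangle+3\lambda_n^2\|d_n\|^2+2t_n\langle\eta_n,y_n\rangle+2t_n^2\|\eta_n\|^2\\&\le Q_n-2\lambda_n\|d_n\|^2+\lambda_n\|w_n\|^2+2t_n\langle\eta_n,y_n\rangle+2t_n^2\|\eta_n\|^2.\end{aligned}\tag{2.9}$$

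Since $\tau_{n+1}\le\tau_n$ and $\varphi(v_{n+1})\ge0$, convexity and the definition of $\lambda_n$ give

$$2\tau_{n+1}\varphi(v_{n+1})\le(1-\mu t_n)\,2\tau_n\varphi(v_n)-2t_n\varphi(v_n)+t_n(1+\mu\tau_n)\big(\varphi(u_n)+\varphi(w_n)\big).\tag{2.10}$$

Finally, (S) and the identity $2y_n=w_n-u_n-2d_n$ give

$$2\langle u_n^*,y_n\rangle\le2\varphi(v_n)-2\varphi(u_n)-\langle G(u_n),u_n-w_n\rangle+2L\|u_n\|\|d_n\|.\tag{2.11}$$

When we add (2.9) and (2.10) and insert (2.11), the terms $\pm2t_n\varphi(v_n)$ cancel. We obtain
$$V_{n+1}\le(1-\mu t_n)V_n+t_nR_n+2t_n\langle\xi_n,y_n\rangle+2t_n^2\|\eta_n\|^2,$$
where, with the index $n$ suppressed,
$$R:=\mu Q-\frac2\tau\|d\|^2+\Big(\mu+\frac1\tau\Big)\|w\|^2-D+\mu\tau\big(\varphi(u)+\varphi(w)\big)+2L\|u\|\|d\|.$$

**Step 4.** From (2.7), (2.8), the inequality $\langle G(u),u\rangle\ge0$, and Young's inequality, we have
$$\begin{aligned}\varphi(u)&\le D+\varphi(w)+L\|u\|\|w\|,&D&\ge c\|u\|^2-2c\|u\|\|w\|,\\Q&\le\tfrac12\|u\|^2+4\|d\|^2+\|w\|^2,\qquad&2L\|u\|\|d\|&\le\tau^{-1}\|d\|^2+\tau L^2\|u\|^2.\end{aligned}$$
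After these substitutions, the coefficient of $\|d\|^2$ is $4\mu-1/\tau\le0$, and that of $\|u\|^2$ is at most $-\gamma$. Therefore,
$$R_n\le-\gamma\|u_n\|^2+K\|u_n\|\|w_n\|+K\Big(\frac{\|w_n\|^2}{\tau_n}+\tau_n\mathcal E_n\Big)\le Kn^{-r-s/2}.$$
Since $\|y_n\|^2\le V_n$ and $\|u_n\|^2\le2V_n$, recursion (2.2) holds with $b_n=Kn^{-r-s/2}$. Lemma A.1 completes the proof. □

**Remark 2.1** (Inexact Operators)**.** Both theorems remain valid if $\eta_n$ contains an additional $\mathscr F_n$-measurable bias of norm at most $Kn^{-r}(1+\|u_n\|)$. For any $\delta>0$ and large $n$, its first-order contribution to (2.2) is at most $\delta t_nV_n+K_\delta t_nn^{-2r}$. Its second-order contribution is covered by the last term of (2.2).

## 3. OPTIMALITY OF THE RATES

In the two examples of this section, $\xi_n=0$ and $F$ is single-valued and continuous with $c=1$. The loss of accuracy therefore comes from refinement alone. We first prescribe a trajectory and then fit the sets or the operator to it, as in the interpolation approach to worst-case analysis [11, 12].

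In the first example, the iterates circle around $\bar u$ at a speed of order $\nu$, while the discrete solutions stay a quarter turn ahead, at horizontal distance $\varepsilon$ from $\bar u$. This offset allows the squared radius to grow to order $\nu\varepsilon$. Keeping the sets nested requires a descent of order $\nu^2$ in a third direction, and this descent is the energy error.

**Theorem 3.1** (Optimality under Condition (S))**.** *Assume $(A_4)$, and let $0<r\le s\le2r$ with $r+s/2\le p$. On $\mathbb R^3$, let $F(u)=G(u)=u+e$, where $e=(0,0,1)$, and let $\varphi=0$. There are nested polytopes $C_n$ such that, for $C=\overline{\bigcup_nC_n}$,*
$$\bar u=0,\qquad\|w_n\|=\mathcal O(n^{-r}),\qquad\mathcal E_n=\langle e,w_n\rangle=\mathcal O(n^{-s}),$$
*and the noise-free iteration (1.3) satisfies*
$$\limsup_{n\to\infty}n^{r+s/2}\|u_n-\bar u\|^2>0.$$

*Proof.* If $s=2r$, take $C_n=[n^{-r},1]\times\{0\}\times\{0\}$. From now on, let $s<2r$.

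We build the sets in rounds. At the start of a round, they have been defined for $n<n_1$, where $t_{n_1}\le1$, and $P:=C_{n_1-1}$ is a polytope with $\min_{y\in P}\langle e,y\rangle>0$. Before the first round, all sets equal $\{e\}$. For a large integer $m>n_1$, put $\varepsilon:=m^{-r}$ and $\nu:=m^{-s/2}$. Then

$$\nu^2\le\varepsilon,\qquad\varepsilon/\nu\to0,\qquad t_m\nu/\varepsilon\to0\qquad(m\to\infty).\tag{3.1}$$

All estimates below hold once $m$ is large enough, depending on $P$ and $n_1$. The constants $K$ do not depend on the round.

**Step 1.** We first move the iterate to the point $U_m:=(\varepsilon,0,18\nu^2)$. For $n_1\le n<m$, let
$$C_n:=P':=\operatorname{conv}(P\cup\{U_m\}).$$
Since $U_m\to0$, there is $\theta>0$, depending only on $P$, such that
$$\langle F(U_m),y-U_m\rangle\ge\theta\|y-U_m\|$$
for all $y\in P$, and hence for all $y\in P'$. Thus $w_n=U_m$ for these $n$. The projection inequality gives
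$$\begin{aligned}\|u_{n+1}-U_m\|^2&\le\langle(1-t_n)(u_n-U_m)-t_nF(U_m),u_{n+1}-U_m\rangle\\&\le\big(\|u_n-U_m\|-\theta t_n\big)\|u_{n+1}-U_m\|.\end{aligned}$$
Hence $\|u_{n+1}-U_m\|\le(\|u_n-U_m\|-\theta t_n)^+$. As $\sum t_n=+\infty$, we have $u_m=U_m$ for large $m$.

**Step 2.** Write $S_{j,k}:=\sum_{i=j}^{k-1}t_i$, and let $M$ be the first index with $S_{m,M}\ge1$. Then $S_{m,M}\le2$. Moreover, $M\le Km$, because $t_i\ge t_0/i$.

Let $x^\perp$ denote the rotation of $x\in\mathbb R^2$ by a right angle. Starting from $x_m=(\varepsilon,0)$, define
$$a_k:=\varepsilon\frac{x_k^\perp}{|x_k|},\qquad g_k:=-\nu\frac{x_k^\perp}{|x_k|}-\frac{\nu\varepsilon}2\frac{x_k}{|x_k|^2},\qquad x_{k+1}:=x_k-t_k(x_k+g_k).$$
Then $\langle g_k,x_k\rangle=-\nu\varepsilon/2$ and $\langle g_k,a_k\rangle=-\nu\varepsilon$. In particular,
$$|x_{k+1}|^2=(1-t_k)^2|x_k|^2+t_k(1-t_k)\nu\varepsilon+t_k^2|g_k|^2.$$
If $|x_k|\ge\varepsilon$, then $\nu^2\le|g_k|^2\le\frac54\nu^2$, and (3.1) yields
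$$(1-2t_k)|x_k|^2+t_k\nu\varepsilon\le|x_{k+1}|^2\le(1-t_k)|x_k|^2+2t_k\nu\varepsilon.$$
By induction, $\varepsilon^2\le|x_k|^2\le2\nu\varepsilon$ for $m\le k\le M$. Iterating the lower estimate gives

$$|x_M|^2\ge\big(1-\exp(-2)\big)\frac{\nu\varepsilon}2\ge\frac{\nu\varepsilon}4.\tag{3.2}$$

Both $|g_k|$ and $|x_k+g_k|$ are at most $2\nu$. Also, $a_k$ is the rotated projection of $x_k$ onto the disc of radius $\varepsilon$. Consequently,

$$|a_j-a_k|\le|x_j-x_k|\le2\nu S_{j,k}\qquad(j\le k).\tag{3.3}$$

**Step 3.** We lift the planar sequences to $\mathbb R^3$ by setting
$$z_k:=\nu^2(18-8S_{m,k}),\qquad U_k:=(x_k,z_k),\qquad W_k:=\Big(a_k,\,z_k-\frac{\nu\varepsilon}4\Big).$$
All these points have third coordinate in $(0,18\nu^2]$. For $m\le k<M$, let
$$C_k:=\operatorname{conv}\big(P\cup\{U_m,\dots,U_{k+1}\}\cup\{W_m,\dots,W_k\}\big).$$
We have $U_k-t_kF(U_k)-U_{k+1}=t_kN_k$, where
$$N_k:=(g_k,-\beta_k),\qquad\beta_k:=1+z_k-8\nu^2\in[\tfrac12,2].$$
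To prove inductively that $u_{k+1}=U_{k+1}$ and $w_k=W_k$, it suffices to check that

$$\langle N_k,y-U_{k+1}\rangle\le0\quad\text{and}\quad\langle F(W_k),y-W_k\rangle\ge0\tag{3.4}$$

for every generator $y$ of $C_k$.

(a) Let $y\in P$. As $m\to\infty$, we have $N_k\to-e$, $F(W_k)\to e$, and $U_{k+1},W_k\to0$, uniformly in $k$. Hence (3.4) follows from $\min_P\langle e,\cdot\rangle>0$.

(b) Let $y=U_j$ with $j\le k+1$. We use (3.1), (3.3), and the fact that the third coordinate of $F(W_k)$ is at least one. They give
$$\begin{aligned}\langle N_k,U_j-U_{k+1}\rangle&\le(4-8\beta_k)\nu^2S_{j,k+1}\le0,\\\langle F(W_k),U_j-W_k\rangle&\ge-\varepsilon\big(\sqrt{2\nu\varepsilon}+\varepsilon\big)+\frac{\nu\varepsilon}4-8\nu^2t_k\ge0.\end{aligned}$$

(c) Let $y=W_j$ with $j\le k$. Writing $a_j-x_{k+1}=(a_k-x_k)+(a_j-a_k)+(x_k-x_{k+1})$ and using (3.3), we obtain
$$\begin{aligned}\langle N_k,W_j-U_{k+1}\rangle&\le-\frac{\nu\varepsilon}2+4\nu^2S_{j,k+1}-\beta_k\Big(8\nu^2S_{j,k+1}-\frac{\nu\varepsilon}4\Big)\le0,\\\langle F(W_k),W_j-W_k\rangle&\ge(8\nu^2-2\varepsilon\nu)S_{j,k}\ge0.\end{aligned}$$

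**Step 4.** For $n_1\le n<M\le Km$, we have shown that
$$\|w_n\|\le19\varepsilon\le Kn^{-r},\qquad0<\langle e,w_n\rangle\le18\nu^2\le Kn^{-s}.$$
By (3.2), $\|u_M\|^2\ge\frac14M^{-r-s/2}$. We begin the next round with $n_1=M$ and continue indefinitely. The resulting set $C$ contains $0$ and lies in $\{y:\langle e,y\rangle\ge0\}$, so $\bar u=0$ solves (1.1). □

For a general monotone operator, the iterates can move much farther, even when $C=H$ and all the sets $C_n$ are subspaces. The next construction reveals one coordinate at a time, as in the lower bounds of Nemirovski and Yudin [13]. Its weights $j^{-1/2}$ come from the square-root factorization of the triangular matrix of ones. For the logarithmic growth associated with that matrix, see [14, 15].

**Theorem 3.2** (Optimality for General Operators)**.** *Assume $(A_4)$, let $0<r\le p$, and let $\omega_n>0$ satisfy $\omega_n=o(n^{-r}/\log n)$. On $C=H=\ell^2$, there are nested finite-dimensional subspaces $C_n$ with dense union, and a monotone, uniformly continuous map $T:H\to H$ with bounded range, having the following property. For $F=I+T$, condition $(A_2)$ holds, and the noise-free iteration with $u_1=0$ satisfies*
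$$\limsup_{n\to\infty}\frac{\|u_n-\bar u\|^2}{\omega_n}=+\infty.$$

*Proof.* We construct a finite-dimensional block for each large integer $m$ and then take a direct sum. The constants $K$ depend only on $t_0$, $p$, and $r$.

**Step 1.** Put $N:=\lfloor m^r/(4t_0)\rfloor$, $\delta:=1/(4N)$, and $\Lambda:=1+\log N$. Since $r\le p$, we have $t_n\le\delta$ for $n\ge m$. We can therefore choose indices $m=n_1<\dots<n_{N+1}=M$ such that the step sizes in each *stage* $n_k\le n<n_{k+1}$ have their sum in $[\delta,2\delta]$. Their sum over all stages is at most $\frac12$, so $M\le Km$.

Let $E$ have the orthonormal basis $e_0,\dots,e_N$. Write $e_{N+1}:=0$, $u(i):=\langle u,e_i\rangle$, and $E_k:=\operatorname{span}(e_0,\dots,e_k)$. Let $C_n=\{0\}$ for $n<m$, let $C_n=E_k$ in stage $k$, and let $C_n=E$ for $n\ge M$. We prescribe the trajectory

$$u_m=0,\qquad u_{n+1}=(1-t_n)u_n+t_n(e_{k-1}+e_k)\quad\text{for }n\text{ in stage }k.\tag{3.5}$$

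Note that $\prod_{m\le n<M}(1-t_n)\ge\frac12$. Hence a point $u=u_n$ of stage $k$ lies in $E_k$, has coordinates in $[0,1)$, and satisfies

$$u(k-1)+u(k)\le6\delta,\qquad u(i)\ge\delta/2\quad(1\le i<k).\tag{3.6}$$

Likewise, $u_M(i)\ge\delta/2$ for $1\le i\le N$.

Let $\alpha_0:=1$ and $\alpha_l:=25/\sqrt l$ for $l\ge1$. For $1\le k\le N$, define
$$f_k:=-e_{k-1}-\sum_{i=k}^N\alpha_{i-k}e_i,\qquad W_k:=7\delta\sum_{i=1}^k\frac{e_i}{\sqrt{k-i+1}},\qquad g_k:=-W_k-14e_{k+1}.$$
For large $m$, we have $\|W_k\|^2\le49\delta^2\Lambda<\delta$ and $\|f_k\|,\|g_k\|\le K\sqrt\Lambda$. Let $\Gamma$ consist of all pairs $(u_n,f_k)$ with $n$ in stage $k$, together with all pairs $(W_k,g_k)$.

**Step 2.** We show that $\langle y-y',x-x'\rangle>0$ whenever $(x,y),(x',y')\in\Gamma$ and $y\ne y'$. Points of the same stage carry the same value, so four cases remain.

(a) Let $u$ be in stage $j$ and $u'$ in stage $j+1$. Put $\zeta:=u_{n_{j+1}}(j-1)$. By (3.5), $u(j-1)<\zeta<1$ and $u'(j-1)=\zeta\,(1-u'(j+1))$. Therefore,
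$$\begin{aligned}\langle f_{j+1}-f_j,u'-u\rangle&=u'(j-1)-u(j-1)+24u'(j+1)\\&=\zeta-u(j-1)+(24-\zeta)u'(j+1)>0.\end{aligned}$$

(b) Let $u$ be in stage $j$ and $u'$ in stage $k\ge j+2$. The vectors $f_j$ and $f_k$ have non-positive coordinates, so (3.6) gives
$$\langle f_k-f_j,u'-u\rangle\ge-12\delta+25u'(j+1)>0.$$

(c) Let $u$ be in stage $j$. For every $k$,
$$\langle f_j-g_k,u-W_k\rangle>-7\delta+\langle-f_j,W_k\rangle+14u(k+1).$$
The last two terms are non-negative, and we check that one of them is at least $7\delta$. If $j\ge k+2$, then $14u(k+1)\ge7\delta$ by (3.6). If $j=k+1$, then $\langle-f_j,W_k\rangle=W_k(k)=7\delta$. If $j\le k$, then
$$\langle-f_j,W_k\rangle\ge7\delta\sum_{i=j}^k\frac{\alpha_{i-j}}{\sqrt{k-i+1}}\ge7\delta,$$
because each of the $k-j+1$ summands is at least $1/(k-j+1)$.

(d) For $j<k$,
$$\langle g_k-g_j,W_k-W_j\rangle=14W_k(j+1)-\|W_k-W_j\|^2\ge98\delta\big(N^{-1/2}-\delta\Lambda\big)>0.$$

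**Step 3.** By Lemma A.2, there is a monotone Lipschitz map $T:E\to E$ whose graph contains $\Gamma$ and which satisfies $\sup\|T\|\le K\sqrt\Lambda$. Let $F=I+T$.

Since $P_{E_k}f_k=-e_{k-1}-e_k$, the iteration (1.3) coincides with (3.5) for $m\le n<M$. Since $F(W_k)=-14e_{k+1}$ is orthogonal to $E_k$, the discrete solution in stage $k$ is $W_k$, and $\bar u=W_N$. Thus $\|w_n-\bar u\|\le14\delta\sqrt\Lambda$ for $n<M$, and $w_n=\bar u$ for $n\ge M$. On the other hand, for large $m$,
$$\|u_M-\bar u\|\ge\tfrac12\delta\sqrt N-7\delta\sqrt\Lambda\ge\tfrac14\delta\sqrt N=\tfrac18\sqrt\delta.$$

Replacing $T$ by $aT(\cdot/a)$, with $a>0$, multiplies all iterates and solutions by $a$. Given $\theta>0$, take $a=\theta/\sqrt\Lambda$. Since $\delta$ is comparable to $M^{-r}$ and $\Lambda\le K\log M$, the rescaled block satisfies

$$\sup\|T\|\le K\theta,\qquad\|w_n-\bar u\|\le K\theta n^{-r}\ \ (n\ge1),\qquad\|u_M-\bar u\|^2\ge\frac{\theta^2M^{-r}}{K\log M}.\tag{3.7}$$

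**Step 4.** For $i\ge1$, take such a block with $\theta=2^{-i}$ and $m=m_i$. Choose $m_i\to\infty$ so fast that the last expression in (3.7) exceeds $i\,\omega_{M_i}$. Form the orthogonal direct sums of the spaces, the subspaces, and the maps.

The resulting map $T$ is monotone and has bounded range. It is uniformly continuous, being a uniform limit of Lipschitz maps. Each $C_n$ is finite-dimensional because $m_i\to\infty$, and the union of the $C_n$ is dense. The solutions and the iterates decouple over the blocks. Hence (3.7) gives $\|w_n-\bar u\|\le Kn^{-r}$ and $\|u_{M_i}-\bar u\|^2\ge i\,\omega_{M_i}$. □

**Remark 3.1** (The Noise Term)**.** The term $n^{-p}$ is also unavoidable, as is classical. Take $C_n=\mathbb R$, $F(u)=u$, and independent random signs $\xi_n$. Then
$$\mathbb Eu_{n+1}^2=(1-t_n)^2\,\mathbb Eu_n^2+t_n^2.$$
For large $n$, each of the last $\lfloor n^p/K\rfloor$ steps contributes at least $t_n^2/2$, so $\liminf n^p\,\mathbb Eu_n^2>0$. This covers the parameters for which the noise term dominates. The mean-square rates of Theorems 2.1 and 2.2 are therefore optimal throughout their parameter ranges.

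Multiplying $F$ by a constant and dividing $t_0$ by the same constant leaves the noise-free iteration unchanged. The examples thus exist for every modulus $c$, and we obtain the following consequence.

**Corollary 3.1** (Accuracy Needed for the Rate $1/n$)**.** *Let $t_n=t_0/n$ with $2ct_0>1$. The estimate $\mathbb E\|u_n-\bar u\|^2=\mathcal O(1/n)$ holds for all problems satisfying $(A_1)$–$(A_3)$ if and only if $r\ge1$. It holds for all such problems that also satisfy (S) if and only if $r\ge2/3$.*

**Remark 3.2** (Refining Less Often)**.** The standard nested-iteration argument shows that the loss comes from the frequency of refinement. Assume $(A_1)$–$(A_4)$, with $2ct_0>1$ if $p=1$, and use the set $C_{2^i}$ at all steps $2^i\le n<2^{i+1}$. For $\mu\in(0,2c)$, large $i$, and $2^i\le n\le2^{i+1}$, inequalities (1.2) and (2.1) give
$$\|u_n-w_{2^i}\|_{L^2}\le\exp\Big(-\frac\mu2\sum_{k=2^i}^{n-1}t_k\Big)z_i+K2^{-ip/2},\qquad z_i:=\|u_{2^i}-w_{2^i}\|_{L^2}.$$
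With $\mu$ close to $2c$, it follows that $z_{i+1}\le\vartheta z_i+K2^{-i\min(p/2,r)}$ for some $\vartheta<2^{-p/2}$. Hence the modified scheme has mean squared error $\mathcal O(n^{-p}+n^{-2r})$, although its sets are coarser.

## 4. CONCLUDING REMARKS

For a fixed strongly monotone operator of linear growth, we determined the worst-case effect of nested refinement on the scheme (1.3) with polynomial step sizes. A discretization error of order $n^{-r}$ contributes $n^{-r}/\log n$ to the squared error in general, and $n^{-3r/2}$ under condition (S). Holding the set fixed on dyadic blocks restores the order $n^{-2r}$.

Several questions remain open. The proof of Theorem 3.2 uses blocks of unbounded dimension, so the optimal rate for general monotone operators in a fixed finite dimension is not determined here. Our examples show that the discretization terms in the almost sure bounds are optimal, but we make no such claim for the noise term $n^{-q}$. We have also not treated vanishing regularization, where the modulus $c$ tends to zero.

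## REFERENCES

[1] S. Bai, A. A. Khan, C. Tammer, A. Zălinescu, A unified stochastic approximation framework for mean-square and almost sure convergence with rates in multivalued variational inequalities, J. Nonlinear Var. Anal. 11 (1) (2027) 45–75.

[2] R. Kluge, G. Telschow, On the convergence and speed of convergence of some iteration methods for variational inequalities. I, in: Theory of Nonlinear Operators, Akademie-Verlag, Berlin, 1977, pp. 135–163.

[3] M. Martin, S. Krumscheid, F. Nobile, Complexity analysis of stochastic gradient methods for PDE-constrained optimal control problems with uncertain parameters, ESAIM Math. Model. Numer. Anal. 55 (4) (2021) 1599–1633.

[4] C. Geiersbach, W. Wollner, A stochastic gradient method with mesh refinement for PDE-constrained optimization under uncertainty, SIAM J. Sci. Comput. 42 (5) (2020) A2750–A2772.

[5] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. 20th International Conference on Machine Learning, 2003, pp. 928–936.

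[6] H. Hadiji, S. Sachs, C. Guzmán, Tracking solutions of time-varying variational inequalities, arXiv:2406.14059.

[7] R. S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28 (1974) 963–971.

[8] M. Feischl, D. Niederkofler, Quasi-orthogonality is a geometric property, arXiv:2611.25919.

[9] A. Zygmund, Trigonometric Series, Vol. I, 2nd ed., Cambridge University Press, 1959.

[10] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134.

[11] A. B. Taylor, J. M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (3) (2017) 1283–1313.

[12] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, SIAM J. Optim. 30 (3) (2020) 2251–2271.

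[13] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[14] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970) 43–68.

[15] G. Bennett, Schur multipliers, Duke Math. J. 44 (1977) 603–639.

[16] K. L. Chung, On a stochastic approximation method, Ann. Math. Statistics 25 (1954) 463–483.

[17] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

## APPENDIX A. AUXILIARY LEMMAS

The first lemma is a variant of Chung's lemma [16] with an averaged source term, combined with a standard martingale argument.

**Lemma A.1** (Recursions with an Averaged Source)**.** *Assume $(A_3)$ and $(A_4)$. Let $\varepsilon_n=n^{-\beta}(\log n)^{-\gamma}$ with $\beta>0$ and $\gamma\ge0$. Let $\mu>0$, with $\mu t_0>\min(1,\beta)$ if $p=1$. Suppose that (2.2) holds for all large $n$, where $V_n\ge0$ is integrable, $y_n$ is $\mathscr F_n$-measurable, and the deterministic numbers $b_n\ge0$ satisfy*
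$$\sum_{n\in I_m}t_nb_n=\mathcal O(\varepsilon_m).$$
*Then $\mathbb EV_n=\mathcal O(n^{-p}+\varepsilon_n)$. If $0<q<2p-1$, then $V_n=\mathcal O(n^{-q}+\varepsilon_n)$ almost surely.*

*Proof.* **Step 1.** Suppose that real numbers $x_n$ satisfy $x_{n+1}\le(1-\delta t_n)x_n+a_n$ for large $n$, where $\delta>0$, $a_n\ge0$, and $A:=\sup_m\sum_{n\in I_m}a_n<+\infty$. Then $\{x_n\}$ is bounded above.

Indeed, $x_n^+$ satisfies the same inequality for large $n$, and $\sum_{n\in I_m}t_n\ge t_0/2$. Hence $x_n^+\le x_m^++A$ on $I_m$, and at the first index after $I_m$ we have $x_n^+\le\exp(-\delta t_0/2)\,x_m^++A$. Iterating over consecutive windows proves the claim.

**Step 2.** Let $0<q\le p$, $\rho_n:=n^{-q}+\varepsilon_n$, and $X_n:=V_n/\rho_n$. We have
$$\frac{\rho_n}{\rho_{n+1}}=1+\frac{\min(q,\beta)+o(1)}n.$$
By the hypothesis on $\mu$, there is therefore $\delta>0$ such that, for large $n$,
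$$X_{n+1}\le(1-\delta t_n)X_n+\frac{t_nb_n}{\rho_{n+1}}+Y_n+Z_n,$$
where
$$Y_n:=\frac{2t_n\langle\xi_n,y_n\rangle}{\rho_{n+1}},\qquad Z_n:=\frac{Kt_n^2(1+\|\xi_n\|^2)}{\rho_{n+1}}.$$
Here $\mathbb EY_n=0$ and $\mathbb EZ_n\le Kn^{q-2p}\le Kt_n$. By Step 1, $\sup_n\mathbb EX_n<+\infty$. The choice $q=p$ gives the first assertion.

**Step 3.** Now let $q<2p-1$. Step 2 and the bound $\|y_n\|^2\le V_n$ give $\mathbb EY_n^2\le Kn^{q-2p}$, which is summable. Thus the martingale series $\sum Y_n$ converges almost surely. So does $\sum Z_n$, whose terms are non-negative with summable expectations.

The tails $R_n:=\sum_{k\ge n}(Y_k+Z_k)$ therefore tend to zero almost surely, and
$$X_{n+1}+R_{n+1}\le(1-\delta t_n)(X_n+R_n)+\frac{t_nb_n}{\rho_{n+1}}+\delta t_n|R_n|.$$
Applying Step 1 along each path shows that $\{X_n\}$ is almost surely bounded. □

The second lemma is a standard consequence of two classical results [17, Chapter II]. First, every monotone operator in a Hilbert space has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. Second, if $A$ is maximal monotone and $\gamma>0$, then $(A+\gamma I)^{-1}$ is everywhere defined, single-valued, monotone, and Lipschitz.

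**Lemma A.2** (Bounded Monotone Interpolation)**.** *Let $E$ be a Euclidean space, and let $\Gamma\subset E\times E$ be finite and non-empty. Suppose that $\langle y-y',x-x'\rangle>0$ for all $(x,y),(x',y')\in\Gamma$ with $y\ne y'$. Then $\Gamma$ lies in the graph of a monotone Lipschitz map $T:E\to E$ with $\sup\|T\|\le\max_{(x,y)\in\Gamma}\|y\|$.*

*Proof.* Since $\Gamma$ is finite, the set $\{(y,x-\gamma y):(x,y)\in\Gamma\}$ is monotone for some $\gamma>0$. Let $A$ be a maximal monotone extension of this set whose domain lies in the convex hull of the vectors $y$. Then $T:=(A+\gamma I)^{-1}$ satisfies $T(x)=y$ for every $(x,y)\in\Gamma$, and its range is the domain of $A$. □
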